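# Lower bounds for Toeplitz band maximization and their consequences for min-max predictive control

Claude

*Autonomous unpublished manuscript*

***Abstract*— A binary quadratic program with $N$ variables and band size $L$ can be solved in $O(N^22^L)$ operations by an algorithm that Alamo, Muñoz de la Peña and Camacho proposed for min-max predictive control. This note studies an explicit Toeplitz matrix whose only nonzero upper diagonals are the three outermost ones of the band, with entries $1,8,-1$. Only the linear term varies. Under the strong exponential time hypothesis, no algorithm solves this case in time $(2-\varepsilon)^LN^{O(1)}$. Without any hypothesis, every straight-line program of sums and maxima needs $\Omega(N2^L/L^4)$ maxima, for large $L$ and $N$ at least a constant times $L^4$. Three diagonals are the minimum for the first bound, since Toeplitz problems with two are polynomial. The conditional bound extends to a time-invariant plant with four impulse response coefficients and to sequence estimation on a three-tap channel.**

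***Index Terms*— Binary quadratic programming; Band matrices; Lower bounds; Model predictive control; Viterbi algorithm.**

## I. INTRODUCTION

Min-max model predictive control (MPC) with bounded additive disturbances requires the solution of binary quadratic programming (BQP) problems. Their matrices can be approximated by band matrices, and are exactly banded under dead-beat control [2]. For dimension $N$ and band size $L$, the algorithm of [1] keeps $2^{L-1}$ candidates and takes $O(N^22^L)$ operations. The Viterbi equalizer [8] uses the same recursion.

The matrices in these applications are far from arbitrary. They are Toeplitz when the plant is time-invariant, they are known off-line, and they may have few nonzero diagonals. One may hope that this structure lowers the base 2. Such savings have been sought for sparse channels; see [17].

Known lower bounds do not exclude them. Under the strong exponential time hypothesis (SETH) [12], the base 2 is optimal for maximum cut parameterized by pathwidth [15] or cutwidth [5], and for planar independent set parameterized by cutwidth [9]. These reductions encode a formula in the graph, which a fixed Toeplitz matrix does not allow. Planar Ising problems with a field [3] and detection on a fixed two-dimensional channel [18] are NP-hard, but NP-hardness does not determine the base. For programs of sums and maxima, independent set needs $2^{\Omega(k)}$ operations on every bounded-degree graph of treewidth $k$ [14], with a base well below 2. Further bounds, on graphs designed for the purpose, appear in [13].

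In this note the base 2 is shown to be optimal for explicit Toeplitz matrices with three nonzero upper diagonals. This is proved for arbitrary algorithms under SETH (Theorem 1), and unconditionally for programs of sums and maxima (Theorem 2).

The difficulty is that $n$ variables must fit in a band of size $n+o(n)$. There is no room to separate them, and a diagonal that serves a logical gate at one position couples the stored variables at all the others. The matrices used here make these couplings telescope: two neighboring variables do not interact if the lifetime of one contains that of the other. A back-and-forth schedule keeps the lifetimes nested and gives band size $n+O(1)$. Checking the clauses one after another against stored variables is an idea of [15].

Sections II and III give the notation and the problem. The lower bounds are proved in Section IV, and Section V illustrates the cancellation. Section VI treats two diagonals and the applications. Conclusions are drawn in Section VII.

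## II. PRELIMINARY NOTATION

Let $B_N=\{-1,1\}^N$. Component $t$ of a vector $x$ is $x(t)$, taken as zero for $t\notin\{1,\dots,N\}$. The vector of ones is $\bar1$. The *offset* of a matrix entry $m_{ij}$ is $|i-j|$. A matrix has band size $L$ if its entries of offset at least $L$ vanish. The bracket $[S]$ is 1 if the statement $S$ is true and 0 otherwise. For a finitely supported sequence, $\operatorname{var}(\xi)=\sum_k|\xi_k-\xi_{k-1}|$.

Only the following consequence of SETH is used: for no $\varepsilon>0$ can the satisfiability of $m$ clauses in $n$ variables be decided in time $(2-\varepsilon)^n(n+m)^{O(1)}$.

## III. PROBLEM FORMULATION

Given a symmetric matrix $M$ of band size $L$, the *L-Band* problem of [1] is to compute
$$\gamma^*(q)=\max_{w\in B_N}F(w),\qquad F(w)=w^TMw+q^Tw. \tag{1}$$
The main diagonal contributes only a constant, so $M$ can always be made positive definite.

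*Definition 1:* Fix $\theta\in\{0,\frac12\}$ and a rational $K\ge4$. For $P\ge3$, let $T=T(P,\theta,K)$ be the symmetric $N\times N$ Toeplitz matrix with the following entries, all others being zero.

| offset | $1$ | $P-1$ | $P$ | $P+1$ |
|---|---|---|---|---|
| entry | $2\theta-1$ | $1-\theta$ | $K$ | $-\theta$ |

For both values of $\theta$ there are three nonzero upper diagonals, and $L=P+1+2\theta$. The matrix in the abstract is $2T(P,\frac12,4)$. Constants below may depend on $K$.

### A. Min-Max Model Predictive Control

Consider a scalar plant at rest with finite impulse response,
$$y(t)=\sum_{i=0}^{L-1}g_i\,\big(u(t-i)+w(t-i)\big).$$
The nonzero $g_i$ are its *taps*. Let $G$ be the $(N+L-1)\times N$ convolution matrix, so that the response after the horizon is charged as a terminal cost. For a reference $r$ and a weight $\mu>0$, the min-max problem is
$$J^*=\min_u\max_{\|w\|_\infty\le1}J(u,w),\qquad J(u,w)=\|G(u+w)-r\|^2+\mu\|u\|^2. \tag{2}$$
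By convexity the inner maximum is attained on $B_N$. Up to a constant it is problem (1) with the Toeplitz matrix $M=G^TG$.

## IV. LOWER BOUNDS FOR THE L-BAND PROBLEM

Throughout this section $M=T$. Write $w=2x-\bar1$ with $x\in\{0,1\}^N$, and put $q=2T\bar1-2h$. Then
$$F(w)=F(-\bar1)-4E(x),\qquad E(x)=-x^TTx+h^Tx. \tag{3}$$
Comparing the coefficients at each offset gives
$$\begin{aligned}E(x)={}&2\sum_{t\in\mathbb Z}\big((1-\theta)x(t)+\theta x(t-P)\big)\big(x(t+1)-x(t+1-P)\big)\\&-2K\sum_{t\in\mathbb Z}x(t)x(t+P)+h^Tx.\end{aligned} \tag{4}$$
Only $h$ remains to be chosen.

### A. Selecting a graph with the linear term

The index $t=kP+c$, with $1\le c\le P$, is called the *site* in row $k$ and column $c$.

*Definition 2:* A *bar* in column $c$ is an open time interval $(\alpha,\beta)$ whose endpoints are nonnegative integers with the parity of $c$. It occupies the sites of that column in the rows $2\alpha<k<2\beta$. A *brick* is a bar of length 2. A *layout* is a finite set of bars in which the bars of each column are disjoint.

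Two bars of one column are always separated by an unoccupied site. For a bar $X$ in column $c$ and a bar $Y=(\alpha',\beta')$ in column $c+1$, let
$$\kappa(X,Y)=[\alpha'\in X]-[\beta'\in X].$$
This is zero exactly when the two intervals are disjoint or nested.

The *graph of the layout* has the bars as vertices. It joins $X$ and $Y$ by an *equal* edge if $\kappa=-1$, and by an *unequal* edge if $\kappa=1$. A neighbor of a bar contains exactly one of its endpoints, so all degrees are at most 4.

Give each vertex a value $z_X\in\{0,1\}$. An equal edge is violated if its two values differ, and an unequal edge if they agree. A *cost* is a function
$$\Phi(z)=\#\{\text{violated edges}\}+a_0+\sum_Xa_Xz_X$$
with integer coefficients.

*Property 1:* Consider a layout in columns $1,\dots,P-1$ whose sites lie in $\{1,\dots,N\}$, and a cost $\Phi$. One can compute in polynomial time a vector $q$ such that
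$$\gamma^*(q)=F(-\bar1)+4\Phi(0)-4\min_z\Phi(z).$$
The values of $x=(w+\bar1)/2$ at the first sites of the bars, as $w$ ranges over the maximizers, are exactly the minimizers of $\Phi$. Moreover $\|q\|_\infty=O(1+\max_X|a_X|)$, and $q$ is integral if $K$ is.

*Proof:* The indicator that an edge is violated equals $2\kappa z_Xz_Y-\kappa(z_X+z_Y)$ plus a constant. Hence
$$\Phi(z)-\Phi(0)=2\sum_{\text{edges}}\kappa(X,Y)z_Xz_Y+\sum_X\lambda_Xz_X, \tag{5}$$
with integers $|\lambda_X|\le|a_X|+4$.

Set $h(t)=4K+5$ at the unoccupied sites. At a site $t$ of a bar $X$, let $h(t)$ be $K$ times the number of sites $t\pm P$ that belong to $X$, and add $\lambda_X$ if $t$ is the first site of $X$. The claims on the size and integrality of $q$ follow.

The negative quadratic coefficients of $E$ that involve a given site have total magnitude at most $4K+4$. Therefore every minimizer of $E$ vanishes at the unoccupied sites, which include column $P$. Consider only such $x$. Let $x^c$ be its column $c$, and let $z_X$ be its value at the first site of $X$. A *break* is a pair of consecutive sites of one bar with different values. If column $c$ has $b_c$ breaks, (4) becomes
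$$E(x)=2\sum_{c=1}^{P-2}D(x^c,x^{c+1})+K\sum_cb_c+\sum_X\lambda_Xz_X, \tag{6}$$
where
$$\begin{aligned}D(\xi,\eta)&=\sum_k\big((1-\theta)\xi_k+\theta\xi_{k-1}\big)(\eta_k-\eta_{k-1})\\&=-\sum_k\big(\theta\eta_k+(1-\theta)\eta_{k-1}\big)(\xi_k-\xi_{k-1}).\end{aligned}$$
The two expressions agree because their difference is $\sum_k(\xi_k\eta_k-\xi_{k-1}\eta_{k-1})=0$. The increments of a finitely supported sequence sum to zero. Thus, if one argument of $D$ has values in $[0,1]$, then $|D|$ is at most half the variation of the other argument.

Let $\hat x$ equal $z_X$ on the whole of each bar $X$, and zero elsewhere. On a bar without breaks, $x-\hat x$ vanishes. A bar with $j\ge1$ breaks contributes at most $j+1\le2j$ to its variation. Hence $\operatorname{var}(x^c-\hat x^c)\le2b_c$, and
$$\begin{aligned}|D(x^c,x^{c+1})-D(\hat x^c,\hat x^{c+1})|&\le|D(x^c-\hat x^c,x^{c+1})|+|D(\hat x^c,x^{c+1}-\hat x^{c+1})|\\&\le b_c+b_{c+1}.\end{aligned}$$
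It follows from (6) that $E(x)-E(\hat x)\ge(K-4)\sum_cb_c\ge0$.

Finally, let $X$ lie in column $c$ and $Y=(\alpha',\beta')$ in column $c+1$. The indicator of the rows of $Y$ rises between rows $2\alpha'$ and $2\alpha'+1$, and falls between rows $2\beta'-1$ and $2\beta'$. The endpoints of $X$ have the opposite parity. So $X$ occupies both rows of the first pair if $\alpha'\in X$, and neither otherwise. The same holds for the second pair and $\beta'$. The value of $D$ on the two indicators is therefore $\kappa(X,Y)$.

By bilinearity and (5), $E(\hat x)=\Phi(z)-\Phi(0)$. Every $z$ arises from some $\hat x$, so (3) gives the result. ■

### B. Encoding a formula in a narrow band

The construction repeats a few layouts of constant size. Each one moves a data bit $d$ sideways and updates a flag $s$, which records whether the current clause has been satisfied.

*Property 2:* There is an even constant $W\ge8$ such that, for each of the functions $\ell(d)=0$, $d$, $1-d$, there is a layout in columns $0,\dots,W$ with a cost, called a *right box*. It has four terminal bricks: inputs $s$ and $d$ in columns $W/2$ and $W$, and outputs $d'$ and $s'$ in columns $0$ and $W/2+1$. It satisfies:

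(a) The minimum of the cost over the other bars is 0 if $d'=d$ and $s'=s\vee\ell(d)$, and is at least 1 otherwise.

(b) Extending the inputs backward in time and the outputs forward in time gives a layout with the same graph.

There are also *left boxes* with these properties, whose terminal columns are reflected by $c\mapsto W-c$.

The proof is given in the appendix. A box can be translated by $j$ columns together with any time shift of the parity of $j$.

*Algorithm 1:* Layout for clauses $C_1,\dots,C_m$ in $n$ variables, no clause containing opposite literals. Set $P=n+W+1$.

1) For $i=1$ to $m$, perform *sweep* $i$.
   - If $i$ is odd, place right boxes for $j=1,\dots,n$. If $i$ is even, place left boxes for $j=n,\dots,1$.
   - Box $(i,j)$ uses columns $j,\dots,j+W$ and starts a bounded time after the preceding box ends.
   - Its function $\ell$ is the literal of variable $j$ in $C_i$, or 0 if there is none.
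2) For $i<m$, merge the data output of box $(i,j)$ and the data input of box $(i+1,j)$ into one *data bar* spanning both.
3) Merge each flag output with the flag input of the next box in the same sweep.
4) Let $\Phi$ be the sum of the costs of the boxes and the values of the first flag inputs of all sweeps.

*Property 3:* Algorithm 1 gives a layout in columns $1,\dots,P-1$ with $O(mn)$ rows, and $\Phi\ge0$. At each zero of $\Phi$ there is $\zeta\in\{0,1\}^n$ such that, for every $i$, the last flag of sweep $i$ equals $C_i(\zeta)$. Every $\zeta$ occurs in this way.

*Proof:* Merged bricks lie in the same column, by the positions in Property 2. It must be shown that merging causes no collision and changes no edge.

For odd $i$, the data bar from box $(i,j)$ lies in column $j$. The boxes that it passes belong to variables $j'>j$ and use only columns greater than $j$. For even $i$, it lies in column $j+W$. The boxes that it passes have $j'<j$ and use only smaller columns. So it collides with no box or flag.

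Next compare two data bars. If they start in the same sweep, they lie in different columns and are nested, because the next sweep visits the variables in reverse order. If they start in consecutive sweeps and overlap in time, they lie on opposite sides of the moving box. Their columns then differ by at least $W$. In all other cases they are disjoint in time. Thus data bars neither collide nor are adjacent.

Two bars with endpoints in a common box are related as they were in that box, by (b). In any remaining pair, one bar is not a data bar, so its endpoints lie in one box or in two consecutive boxes. The other bar has no endpoint in those boxes. It therefore contains the first bar or is disjoint from it in time, and there is no edge.

The graph is thus the union of the graphs of the boxes, identified at the merged terminals. By (a), $\Phi\ge0$. The terminal values extend to a zero of $\Phi$ exactly when each variable keeps one value $\zeta_j$ and each flag starts at 0 and is updated correctly. ■

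### C. Arbitrary algorithms

*Theorem 1:* Fix $\theta$ and $K$ as in Definition 1. Under SETH, there is no $\varepsilon>0$ for which (1) with $M=T(P,\theta,K)$ can be solved in time $(2-\varepsilon)^LN^{O(1)}$. This holds even if $\|q\|_\infty$ is bounded by a suitable constant and an additive error of 1 is allowed.

*Proof:* Apply Algorithm 1 to a formula, and add $1-z_X$ to the cost for the last flag $X$ of each sweep. By Property 3, the minimum cost is 0 if the formula is satisfiable, and at least 1 otherwise. The coefficients $a_X$ are bounded. Property 1 gives, in polynomial time, a bounded $q$ and a number $\Gamma$ such that
$$\gamma^*(q)=\Gamma\ \text{ if the formula is satisfiable},\qquad\gamma^*(q)\le\Gamma-4\ \text{ otherwise}. \tag{7}$$
Here $L\le n+W+3$ and $N=O(mn^2)$. The stated running time would therefore contradict SETH. ■

### D. Programs of sums and maxima

*Definition 3:* A *max-plus program* is a finite list of instructions. Each is an arbitrary affine function of $q$, the sum of two earlier instructions, or the maximum of two earlier instructions. The last instruction is the output.

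The program may depend in any way on $N$ and $M$, so off-line work is free. The values computed by the algorithm of [1] form such a program with at most $N2^{L-1}$ maxima. Variable elimination in any other order also gives a max-plus program.

*Theorem 2:* There is a constant $c_0$ such that, for $L\ge c_0$ and $N\ge c_0L^4$, every max-plus program that computes $\gamma^*(q)$ for $M=T(P,\theta,K)$ and all $q\in\mathbb R^N$ contains at least
$$\frac{N\,2^L}{c_0L^4}$$
maxima.

The counting step below is a geometric form of Schnorr's argument for monotone computations [19]. It uses the known fact that any two vertices of the cut polytope are adjacent [4], which is verified here in the form needed.

*Proof:* Put $n=P-W-1$ and
$$V=\{(\zeta_i\vee\zeta_j)_{i\le j}:\zeta\in\{0,1\}^n\}.$$
This set has $2^n$ elements. The affine functions on $V$ are the polynomials of degree at most two in $\zeta$.

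Given two assignments $\zeta',\zeta''$, let $S$ be the set of positions where they differ, and put $y_i=\zeta_i\oplus\zeta_i'$. The nonnegative quadratic polynomial
$$\sum_{i\notin S}y_i+\sum_{i,j\in S}(y_i-y_j)^2$$
vanishes only at $\zeta'$ and $\zeta''$. Hence every segment with endpoints in $V$ is a face of $\operatorname{conv}V$.

It follows that the direction of $v'-v$ determines the ordered pair of distinct points $v,v'\in V$. Indeed, suppose $\lambda(v'-v)=\nu(e'-e)$ with $e,e'\in V$ and $\lambda,\nu>0$. Then $\lambda v'+\nu e=\lambda v+\nu e'$, so the faces spanned by $\{v',e\}$ and $\{v,e'\}$ share a relative interior point. They coincide, which gives $e=v$ and $e'=v'$.

*Restriction of the program.* Apply Algorithm 1 to the clauses $\zeta_i\vee\zeta_j$, $i\le j$. Its rows contain $O(L^4)$ sites. Place $R=\Omega(N/L^4)$ copies one after another in time, and let $q^0$ be given by Property 1. Mark the first site of the last flag of each sweep. By Properties 1 and 3, the marked values of $x$ range exactly over $V^R$ at the maximizers for $q^0$.

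Add $p/2$ to the marked components of $q^0$. For small $p$, no new maximizer appears. After adding an affine function to the output, we obtain a program with the same number of maxima that computes
$$f(p)=\max_{\tau\in V^R}\tau^Tp$$
on an open neighborhood $U$ of zero.

For each $\tau\in V^R$, choose a point of $U$ at which $\tau$ is the unique maximizer. Run the program there and select, at every maximum, an argument that attains it. Following these selections turns each instruction $g$ into an affine function $A_g^\tau\le g$. At the output this function touches $f$ from below at a point near which $f(p)=\tau^Tp$, so it equals $\tau^Tp$. Say that $\tau$ *uses* $g$ if $g$ is reached from the output through arguments of sums and selected arguments of maxima.

*Exchange.* Suppose that $\tau$ and $\sigma$ both use $g$. Unfold the selected computation of $\tau$ into a tree and replace one occurrence of $A_g^\tau$ by $A_g^\sigma$. Do the same with the roles exchanged. Since sums and maxima are monotone, on $U$ we have
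$$\tau^Tp+A_g^\sigma-A_g^\tau\le f,\qquad\sigma^Tp+A_g^\tau-A_g^\sigma\le f.$$
Taking $p=0$ shows that $A_g^\sigma-A_g^\tau=\Delta^Tp$ for some vector $\Delta$. By homogeneity and separation, $\tau+\Delta$ and $\sigma-\Delta$ lie in $(\operatorname{conv}V)^R$. In each block $b\in\{1,\dots,R\}$, their midpoint lies on the face spanned by $\tau_b$ and $\sigma_b$, so both points lie on that face. Therefore
$$\Delta_b=\lambda_b(\sigma_b-\tau_b),\qquad0\le\lambda_b\le1. \tag{8}$$

*Counting.* Start with $V_1=\dots=V_R=V$ and go through the instructions in order. We shrink these sets, keeping them nonempty, so that for every processed instruction $g$ all its users in $V_1\times\dots\times V_R$ have the same function $A_g$. Affine instructions and sums need no change.

At a maximum, the remaining users give at most two functions, one from each argument. If two different functions occur, let $\Delta^Tp$ be the second minus the first, and choose $b$ with $\Delta_b\ne0$. By (8) and the uniqueness of directions, there are $v\ne v'$ such that all users of the first kind have block $b$ equal to $v$, and all users of the second kind have it equal to $v'$. Deleting $v'$ from $V_b$ restores the requirement.

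Every tuple uses the output, where different tuples have different functions. So each $V_b$ ends with one element. Each maximum caused at most one deletion, and hence there are at least $R(2^n-1)$ maxima. Since $n\ge L-W-3$, the theorem follows. ■

## V. EXAMPLE

Take $P=3$ and $\theta=\frac12$. A pair of sites at distance 2 has coefficient $-1$ in $E$, and a pair at distance 4 has coefficient $1$. Let $X$ lie in column 1 and $Y$ in column 2.

| $X$ and its sites | $Y$ and its sites | pairs at distance 2 | pairs at distance 4 | term in $E$ |
|---|---|---|---|---|
| $(1,3)$: 10, 13, 16 | $(0,2)$: 5, 8, 11 | 2 | 0 | $-2z_Xz_Y$ |
| $(1,3)$: 10, 13, 16 | $(2,4)$: 17, 20, 23 | 0 | 2 | $2z_Xz_Y$ |
| $(1,5)$: 10, 13, …, 28 | $(2,4)$: 17, 20, 23 | 3 | 3 | $0$ |

The same matrix gives an equal edge, an unequal edge or no edge, depending only on the linear term. The last case is what allows data bars to occupy consecutive columns.

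## VI. COMPUTATIONAL EFFICIENCY

### A. Two diagonals

The next property shows that Theorem 1 has no analogue with fewer diagonals. It is an application of a classical result. An *odd $K_4$* is a subdivision of the complete graph on four vertices in which all four triangles have become odd cycles. If a graph contains no odd $K_4$, its stable set polytope is described by the bounds $0\le x\le1$, the edge inequalities and the odd cycle inequalities [10]. A stable set of maximum weight can then be found in polynomial time [11, Ch. 9].

*Property 4:* Let $M$ and $q$ be rational, $0<a<b$, and $s_a,s_b\in\{-1,1\}$. Suppose that every nonzero off-diagonal entry of $M$ has offset $a$, $b$ or $a+b$, and sign $s_a$, $s_b$ or $s_as_b$ respectively. Then (1) can be solved in time polynomial in the input length, whatever the band size. This covers every Toeplitz matrix with at most two nonzero upper diagonals, and $G^TG$ for every plant with at most three taps.

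*Proof:* In $0/1$ variables the objective has terms $\omega\,x(i)x(j)$, where $\omega$ has the sign of $m_{ij}$. Take one vertex for each variable.

- If $\omega>0$, join $i$ and $j$ by a path with one inner vertex of weight $\omega$. A stable set can gain $\omega(1-x(i))(1-x(j))$ from it.
- If $\omega<0$, use a path with two inner vertices of weight $|\omega|$. The gain is $|\omega|(1-x(i)x(j))$.

Weights on the original vertices correct the linear terms. This gives an equivalent stable set problem, in which a cycle is odd exactly when the product of the signs of its matrix entries is negative.

Splitting into residue classes, assume $\gcd(a,b)=1$. Triangulate the plane with vertex set $\mathbb Z^2$ and steps $(1,0)$, $(0,1)$, $(1,1)$, and label $(i,j)$ by $ia+jb$. The quotient by the translation $(b,-a)$ is a cylinder in which the graph is embedded. A path with displacement $(i,j)$ has sign product $s_a^is_b^j$, so every contractible cycle is even.

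The cylinder is a sphere with two punctures. Of the four faces of a subdivided $K_4$, at least two contain no puncture, and their boundaries are even. Hence there is no odd $K_4$.

Finally, three taps $g,g',g''$, in this order and with unequal gaps, give entries $gg'$ and $g'g''$ at the two gaps and $gg''$ at their sum. These have the required signs. Equal gaps give at most two diagonals. ■

### B. Plants and channels

*Property 5:* Under SETH, none of the following can be computed in time $(2-\varepsilon)^L$ times a polynomial in the input length, for any $\varepsilon>0$.

(a) The inner maximum in (2) for given $u$ and $r=0$, for the plant with the four taps $g_0=9$, $g_1=1$, $g_P=9$, $g_{P+1}=-1$.

(b) The value $J^*$ for the same plant, for given $r$ and $\mu$.

(c) The maximum-likelihood sequence $\arg\min_{w\in B_N}\|Gw-r\|^2$ for given $r$, for the channel with the three taps $g_0=4$, $g_1=1$, $g_P=-4$.

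*Proof:* For the plant, $G^TG=164I+18\,T(P,\frac12,\frac{40}9)$. This matrix is invertible because $G$ has full column rank. Take $F$ and $q$ from (7) for this $T$.

For (a), choose $u=9(G^TG)^{-1}q$. Then $J(u,w)$ equals $18F(w)$ plus a known constant on $B_N$.

For (b), choose $r=-9G(G^TG)^{-1}q$, so that the same is true of $J(0,w)$. If $w^*$ maximizes $F$, then
$$\max_wJ(u,w)\ge J(0,w^*)+v^Tu+\mu\|u\|^2,\qquad v=2G^TGw^*+18q.$$
The entries of $v$ are bounded. Taking $\mu$ to be a sufficiently large constant times $N$ gives $\|v\|^2/(4\mu)\le1$. Hence $J(0,w^*)-1\le J^*\le J(0,w^*)$, and $J^*$ distinguishes the two cases of (7).

For (c), $G^TG=33I-4\,T(P,0,4)$. Take the corresponding $q$ from (7) and put $r=2G(G^TG)^{-1}q$. Then $\|Gw-r\|^2$ is a known constant minus $4F(w)$ on $B_N$.

All these data are rational and computable in polynomial time. ■

Both numbers of taps are minimal for the binary problems. The inner maximization with three taps is polynomial by Property 4, and estimation with two taps splits into independent problems of band size 2.

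### C. Precision and complexity

The band size is used in [1], [2] to trade precision for time. Fix a rational $0<\rho<1$, suppose that $|m_{ij}|\le\rho^{|i-j|}$, and put $\chi=1/\log_2(1/\rho)$. Truncation to band size $L$ changes $F$ by at most $2N\rho^L/(1-\rho)$. The algorithm of [1] therefore attains an additive error $\delta<1$ in time $\delta^{-\chi}$, up to a factor polynomial in the input length.

*Property 6:* Under SETH, the exponent $\chi$ cannot be lowered, even for positive semidefinite Toeplitz matrices with this decay.

*Proof:* Take the instance (7) for $T=T(P,\frac12,4)$ and put $\delta=\rho^{P+1}/10$. The absolute row sums of $T$ are at most 10. Hence $I+\delta T$ is positive semidefinite and has the required decay. With linear term $\delta q$, the two cases of (7) differ by at least $4\delta$, so error $\delta$ distinguishes them. An exponent $\chi'<\chi$ would decide satisfiability in time $2^{(\chi'/\chi)n}(n+m)^{O(1)}$. ■

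## VII. CONCLUSIONS

Time invariance, sparsity and prior knowledge of the matrix do not, under SETH, lower the base 2 in the cost of band maximization. Three constant upper diagonals already require it, whereas two give a polynomial problem. Among max-plus programs, the number of comparisons in [1] is unconditionally optimal within a factor $O(L^4)$ when $N\ge c_0L^4$.

The bounds are asymptotic and concern the worst linear term. They do not cover $q=0$, typical data, or horizons proportional to $L$.

## APPENDIX

Property 2 is proved by building a plane graph with the required cost and then realizing it with bars. The first part uses the standard crossover of [16] and one-in-three constraints, as in planar hardness proofs such as [7].

*Property 7:* For each $\ell$ there is a graph of maximum degree 3, with equal and unequal edges and a cost, that satisfies Property 2(a). It can be drawn without crossings in a rectangle, with $s,d$ from left to right on the top side and $d',s'$ from left to right on the bottom side. The four terminals have degree 1.

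*Proof:* The map $(s,d)\mapsto(s\vee\ell(d),d)$ has a plane circuit of AND gates, NOT gates and fan-outs. Its two outputs can be exchanged without crossings by three XOR gates:
$$(a,b)\mapsto(a,\ a\oplus b,\ b)\mapsto(b,a).$$
Each XOR has the plane circuit $\mathrm{NAND}(\mathrm{NAND}(a,e),\mathrm{NAND}(e,b))$, where $e=\mathrm{NAND}(a,b)$.

Represent wires by equal edges, negations by unequal edges, and fan-outs by vertices of degree 3. For AND, consider a triangle of unequal edges with values $z_1,z_2,z_3$. With the affine term $z_1+z_2+z_3-2$, its cost is $(z_1+z_2+z_3-1)^2$.

A gate with inputs $y_1,y_2$ and output vertex $o$ uses three such triangles: $(n_1,o_1,e_1)$, $(n_2,o_2,e_2)$ and $(e_1',e_2',e_3)$. For $i=1,2$, join $y_i$ to $n_i$ by an unequal edge, and join $o$ to $o_i$ and $e_i$ to $e_i'$ by equal edges. The cost is nonnegative. It can be made zero exactly when there are binary $e_1,e_2$ with
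$$o+e_1=y_1,\qquad o+e_2=y_2,\qquad e_1+e_2\le1,$$
that is, when $o=y_1\wedge y_2$.

The three triangles and $o$ form a ring with $n_1,n_2,o$ on its outer face. All degrees are at most 3, including the output wire. The ring can therefore replace the gate in the drawing. ■

*Proof of Property 2:* Let the point $(c,y)\in\mathbb Z^2$, with $c\equiv y\pmod2$, represent the brick $(y,y+2)$ in column $c$. Time runs downward. Two bricks are adjacent exactly when their points differ by $(\pm1,\pm1)$. In the coordinates $((c+y)/2,(c-y)/2)$ this is the ordinary square grid.

*Drawing.* Draw the three graphs of Property 7 in the same rectangle. Put $s$ and $s'$ at the midpoints of the top and bottom sides, $d$ at the top right corner, and $d'$ at the bottom left corner. Nothing else touches the boundary.

Since the degrees are at most 3, the edges can be replaced by noncrossing polygonal lines of slopes $\pm1$, with rational vertices and bends. This is an orthogonal drawing [6] turned through 45 degrees, obtained by following each arc with a fine staircase. By adding a small rectangular detour, give every edge a bend of the shape $<$ or $>$.

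Magnify the drawings by a common factor so that all vertices and bends have coordinates divisible by 4, and the rectangle spans columns $0,\dots,W$ with $W\ge8$. Take the bricks whose points lie on the drawing.

In square grid coordinates, all segments have endpoints with even coordinates. Of two adjacent grid points on the drawing, one has an odd coordinate in the direction joining them. It lies inside a segment of that direction, which must contain both points. So no unintended adjacency arises, and the graph of the layout is a subdivision of the given graph.

Prolong the path ending at $s'$ by the step $(1,1)$, and take the new point as the terminal. It lies in column $W/2+1$ and has only one neighbor.

*Signs.* With its end values fixed, a path has minimum number of violations equal to that of a single edge. This edge is unequal exactly when the path has an odd number of unequal edges. It remains to give each path the correct parity.

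If a path has the wrong parity, take its bend
$$(c,y),\quad(c\pm1,y+1),\quad(c,y+2)$$
and replace these three bricks by the single bar $(y,y+4)$ in column $c$. The neighbors of a bar, and the types of its edges, are determined by which bars contain its endpoints. The new bar therefore keeps the two outer edges with their types and acquires no others. The two edges that disappear have opposite values of $\kappa$, so exactly one of them is unequal. The parity of this path changes, and no other path is affected. This proves (a).

No bar starts before the inputs, and only the flag output ends after the data output. Thus the outer endpoint of each terminal lies in no bar of a neighboring column, and its own column is empty beyond it. The only terminals in neighboring columns are $s$ and $s'$, which are extended in opposite directions. This proves (b).

For left boxes, reflect the prolonged drawing before correcting the parities. ■
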